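# THE MEMORY NEEDED TO LOCATE A MINIMUM WHEN THE ERRORS HAVE UNKNOWN SYMMETRIC UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

Obremski [12] adapted the Kiefer-Wolfowitz procedure to an unknown, smooth, symmetric unimodal error density $g$ with finite Fisher information. His procedure carries along the empirical distribution function of the observations. We determine what is possible when only $s$ bits can be carried from one observation to the next. We consider smooth strongly convex functions, a prescribed accuracy $\varepsilon$, and $s$ at least a multiple of $\log(n/\varepsilon)$. Theorem 4.1 shows that, in the worst case over $\varepsilon$ and symmetric unimodal $g$, $n$ observations with $g$ unknown are worth
$$n^{3/4}\min(s,n^{1/3})^{1/4}$$
observations with $g$ known, up to powers of $\log(n/\varepsilon)$. The lower bound covers all sequential designs. It uses densities that depend on $n$ and satisfy all of Obremski's assumptions.

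## 1. Introduction

One attraction of the Kiefer-Wolfowitz (KW) procedure [10] for finding the minimum point $\theta$ of a function $f$ is that each observation is used once and discarded. This remains so when the observations are transformed to suit a known error density $g$. When $g$ is unknown, the transformation has to be learned and remembered. We ask how much accuracy is lost if little can be remembered.

Specifically, the observations are
$$Y_i=f(X_i+c_i)-f(X_i-c_i)+V_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the point $X_i$ and the span $c_i$ are chosen sequentially, and the $V_i$ are independent with density $g$. For normal errors, the best order of accuracy is $n^{-1/4}$ when $f$ has two derivatives and $n^{-1/3}$ when it has three (Chen [4], Polyak and Tsybakov [13]).

Abdelhamid [1], and Anbar [2] in the Robbins-Monro case, identified $-g'/g$ as the best transformation. Fabian [8] estimated it in the Robbins-Monro case. Obremski [12] did so in the KW case and recovered Abdelhamid's limit law. These results let $n\to\infty$ with $g$ fixed.

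For a given sample size, ignorance of $g$ has been studied in the estimation of a center of symmetry. Wang and Gao [16] proved that it costs only a constant factor in sample size for symmetric log-concave densities, and more generally under a monotone hazard rate. Compton and Valiant [5] used random staircase densities to show that, over all symmetric unimodal $g$, $n$ observations can be worth no more than about $n^{9/10}$ observations with $g$ known. Neither paper restricts memory. Memory restrictions have been studied for testing discrete distributions [6], for nonparametric estimation [14], and for normal means [17]. For a single normal mean, logarithmically many bits suffice.

The purpose of this paper is to find the price of an unknown density as a function of the available memory. With polylogarithmic memory the exponent is exactly $3/4$. It increases with $s$ until $s$ reaches about $n^{1/3}$, where it equals $5/6$. Our concern is the range $s<n^{1/3}$, in which memory is the binding constraint.

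Theorem 4.2 gives an example in terms of accuracy. For functions with three derivatives there is a family of smooth densities, depending on $n$, on which the following hold up to logarithmic factors.

* If $g$ is known, accuracy $n^{-1/2}$ is attained with $O(\log n)$ bits.
* If $g$ is unknown and memory is unlimited, the best accuracy is $n^{-5/12}$.
* If $g$ is unknown and $C\log n\le s\le n^{1/4}$, the best accuracy is $(ns)^{-1/3}$.

So on this family no recursion with a fixed number of registers, of $O(\log n)$ bits each, improves on the ordinary KW rate by a power of $n$.

Section 2 contains the lower bound and Section 3 the procedure that matches it. They are combined in Section 4.

Several ingredients are borrowed. Random staircases, and tests that compare the counts in a set and in its mirror image, appear in [5]. The perturbation of $f$ is the usual one [4], [13]. The conditional mean of a vector given a short message is bounded as in [3] and [6]. Cutting a computation at dyadic times is familiar from Nisan [11], and (2.8) is an identity of Stein's type [15]. We combine these through a random cascade, which turns the sensitivity of a procedure to $\theta$ into correlations between pairs of observations. Each such correlation has to pass through the memory.

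Our results compare procedures at a given $n$, so they do not conflict with Obremski's limit theorem. Our class of functions is smaller than his, which strengthens the lower bound and restricts the upper bound. Our procedure is given $n$, $s$ and $\varepsilon$, but nothing about $g$. The powers of the logarithm have not been optimized.

## 2. A lower bound for procedures with finite memory

### 2.1. *Basic notation*

We write $f^c(x)=f(x+c)-f(x-c)$ and $u\wedge v=\min(u,v)$. The letter $C$, with or without a subscript, denotes a positive absolute constant, and $u\lesssim v$ means $u\le Cv$.

Let $\mathcal G$ be the class of symmetric probability densities that are non-increasing on $(0,\infty)$. For $g\in\mathcal G$ and $u\ge0$ put
$$Q(u)=\int_0^u g(v)\,dv,\qquad H^2(u)=\int\big(\sqrt{g(v+u)}-\sqrt{g(v)}\big)^2dv .$$
The function $H$ is subadditive by the triangle inequality. It is non-decreasing because $\sqrt g$ is a mixture of indicators of centered intervals.

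Fix a compactly supported $C^\infty$ function $\psi$ and a number $\varepsilon_0\in(0,1/4]$ such that $|\psi''|\le1/2$, $|\psi'''|\le1$, and $\psi(x)=2\varepsilon_0x$ on $[-1,1]$.

### 2.2. *Assumption*

The following holds throughout the paper. The number $\beta$ is 2 or 3. The function $f$ belongs to the class $\mathcal F$ of functions in $C^\beta(\mathbb R)$ that have $1/2\le f''\le2$, have their minimum point $\theta$ in $[-1,1]$, and, if $\beta=3$, have $|f'''|\le1$. The observations are given by (1.1) with $g\in\mathcal G$. We take $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, and write
$$t=\varepsilon^{\beta/(\beta-1)},\qquad L=\lceil\log_2(n/\varepsilon)\rceil .$$
The values $\beta=2,3$ correspond to $\gamma=1/4,1/6$ in [12].

### 2.3. *Definition*

Let $s\ge1$. An *$(n,s)$-procedure* has states $S_0,\dots,S_n$ in a set of at most $2^s$ elements, with $S_0$ fixed. At step $i$ it chooses $X_i\in\mathbb R$ and $c_i>0$ as functions of $S_{i-1}$. It then computes $S_i$ as a function of $(S_{i-1},Y_i)$. Its estimate $\hat\theta$ is a function of $S_n$.

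These are arbitrary measurable functions. They may depend on $i$ and on a random seed independent of the errors. The value $s=\infty$ means that the whole history may be kept.

A procedure is *$\varepsilon$-accurate at $g$* if $P(|\hat\theta-\theta|\le\varepsilon)\ge3/4$ for every $f\in\mathcal F$. Let $N(g,\varepsilon)$ be the least number of observations with which some procedure is $\varepsilon$-accurate at $g$. That procedure may be designed for $g$ and may have unlimited memory.

### 2.4. *Remark*

Put $\lambda=(\varepsilon/\varepsilon_0)^{1/(\beta-1)}$ and
$$f_\tau(x)=x^2/2+\tau\lambda^\beta\psi(x/\lambda),\qquad |\tau|\le1 .$$
Then $f_\tau\in\mathcal F$, its minimum point is $-2\tau\varepsilon$, and
$$f_\tau^c(x)=f_0^c(x)+\tau h(x,c),\qquad |h(x,c)|\le C_0t\quad\text{for all }x,c. \tag{2.1}$$
Let $A$ be the indicator of $\{\hat\theta<0\}$, and let $E_\tau$ denote expectation under $f_\tau$. If the procedure is $\varepsilon$-accurate at $g$, then
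$$E_1A-E_{-1}A\ge1/2. \tag{2.2}$$

Given the seed and the past, the laws of the next observation under $\tau=\pm1$ have Hellinger affinity at least $1-H^2(2C_0t)/2$. By successive integration, the laws of $n$ observations have affinity at least the $n$th power of this number. Their total variation distance is therefore at most $\sqrt n\,H(2C_0t)\lesssim\sqrt n\,H(t)$. Hence (2.2) gives the familiar bound
$$N(g,\varepsilon)H^2(t)\gtrsim1. \tag{2.3}$$

The next lemma is the only place in the lower bound where the size of the memory is used.

### 2.5. *Lemma*

*Let $V_1,\dots,V_n$ be independent and identically distributed. Let $S_0$ be fixed, and let $S_i=\Psi_i(S_{i-1},V_i)$ take at most $2^s$ values. Let $A\in[0,1]$ be a function of $S_n$, and let $\alpha_i,\alpha_i'\in[-1,1]$ be functions of $S_{i-1}$.*

*Let $a=(a_1,\dots,a_D)$ consist of functions with pairwise disjoint supports such that*
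$$Ea_k(V_1)=0,\qquad Ea_k^2(V_1)\le1,\qquad |a_k|\le B,$$
*and let $b=(b_1,\dots,b_D)$ have the same properties. Then*
$$\Big|E\,A\sum_{i<j}\alpha_i\alpha_j'\langle a(V_i),b(V_j)\rangle\Big|\lesssim\min\big\{n\sqrt D,\ n\sqrt s+Bs\sqrt n\log n\big\}. \tag{2.4}$$
*The first bound holds also for $s=\infty$.*

PROOF. By adding idle steps with zero coefficients we may assume that $n$ is a power of two. Each pair $i<j$ lies in exactly one pair of blocks $(q-\ell,q]$, $(q,q+\ell]$, where $\ell$ is a power of two and $q$ is an odd multiple of $\ell$. For such blocks put
$$U=\sum_{q-\ell<i\le q}\alpha_ia(V_i),\qquad U'=\sum_{q<j\le q+\ell}\alpha_j'b(V_j).$$
Let $\mathcal A_q=\sigma(V_1,\dots,V_q)$ and $W_q=E(A\mid\mathcal A_q)$. The vector $Z=E(AU'\mid\mathcal A_q)$ is a function of $S_q$ alone. Therefore
$$E\,A\langle U,U'\rangle=E\langle E(U\mid S_q),Z\rangle. \tag{2.5}$$

Since $E(U'\mid\mathcal A_q)=0$, we have $Z=E((W_{q+\ell}-W_q)U'\mid\mathcal A_q)$. For a unit vector $e$, the variable $\langle e,U'\rangle$ is a sum of $\ell$ martingale differences, each of conditional variance at most 1. The Schwarz inequality gives
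$$E|Z|^2\le\ell\,E(W_{q+\ell}-W_q)^2 .$$

For each state $z$, choose a unit vector $e_z$ in the direction of $E(U\mid S_q=z)$. By Jensen's inequality,
$$E|E(U\mid S_q)|^2\le E\max_z\langle e_z,U\rangle^2 .$$
For fixed $z$, the martingale differences in $\langle e_z,U\rangle$ are bounded by $B$, because the supports are disjoint. Their conditional variances sum to at most $\ell$. Under these two conditions Freedman's inequality [9] states that
$$P(|\langle e_z,U\rangle|\ge x)\le2\exp\{-x^2/(2\ell+2Bx/3)\}.$$
Summing over the states and integrating in $x$, we get $E|E(U\mid S_q)|^2\lesssim\ell s+B^2s^2$. The same expectation is also at most $E|U|^2\le\ell D$.

For fixed $\ell$ there are at most $n/\ell$ values of $q$, and $\sum_qE(W_{q+\ell}-W_q)^2\le1$. Thus $\sum_q(E|Z|^2)^{1/2}\le\sqrt n$. The absolute values of (2.5) therefore sum over $q$ to at most
$$C\sqrt n\min\{\sqrt{\ell D},\ \sqrt{\ell s}+Bs\}.$$
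Summing over $\ell=1,2,4,\dots,n/2$ proves (2.4). ∎

### 2.6. *The staircase densities*

Let $m$ be a power of two with $32\le m\le\sqrt n/2$. Let $w$ be the power of two with $m/n\le w<2m/n$. Among the half-open dyadic subintervals of $[0,1)$, call those of length $1/m$ *cells* and those of length $w$ *leaves*. The number of generations between them is $d=\log_2(1/(mw))$, and $1\le d\le\log_2n$.

Fix a $C^\infty$ probability density with compact support in $(0,1)$. For a leaf $J$, let $\kappa_J$ be this density rescaled to $J$. For a longer dyadic interval $J$, let $\kappa_J$ be the average of these densities over the leaves in $J$. In both cases $\kappa_J\lesssim1/|J|$.

Given a probability vector $\nu$ on the leaves, let $F_\nu$ be the distribution function with density $\sum\nu(J)\kappa_J$. With $\phi$ the standard normal density, define
$$g_\nu(v)=\tfrac12\phi(v)+\tfrac1{16}\big\{1+F_\nu(2-|v|)-F_\nu(|v|-2)\big\}. \tag{2.6}$$
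The expression in braces equals
$$\int\big(\mathbf 1\{|v|\le2-u\}+\mathbf 1\{|v|<2+u\}\big)\,dF_\nu(u),$$
so its integral is 8 for every $\nu$. Hence $g_\nu\in\mathcal G$.

The density $g_\nu$ is positive and infinitely differentiable, and it equals $\phi/2$ outside $[-3,3]$. In particular it has finite variance and finite Fisher information, and it satisfies Assumption 2.4 of [12]. On $[-3,3]$ we have $1\lesssim g_\nu\le1$.

Let $\mathcal S(m,n)$ consist of those $g_\nu$ for which every cell has weight $1/m$ and at least $m/4$ cells have all their weight on one leaf.

### 2.7. *Theorem*

*Let $m$ be as in 2.6 and $1\le s\le\infty$. If an $(n,s)$-procedure is $\varepsilon$-accurate at every $g\in\mathcal S(m,n)$, then*
$$t\gtrsim\min\Big\{\frac1{\sqrt n},\ \frac{m^2}{n\sqrt{s\wedge m}\,(\log n)^3}\Big\}.$$

PROOF. (i) *A random density.* Put $p=1/(2d)$. To the dyadic intervals $J$ with $w<|J|\le1/m$ attach independent variables $\xi_J$. With probability $1-p$, $\xi_J$ is a fair random sign. With probability $p$, it is uniform on $(-1,1)$.

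Give each cell weight $1/m$. Recursively, give the left and right halves $J',J''$ of $J$ the weights $\nu(J)(1+\xi_J)/2$ and $\nu(J)(1-\xi_J)/2$. Let $g=g_\nu$, and write $\mathbf E$ for expectation over the $\xi_J$.

In each generation, the expected number of intervals of positive weight is at most $m(1+p)^d\le2m$. Each cell, independently, puts all its weight on one leaf with probability $(1-p)^d\ge1/2$. By Hoeffding's inequality, $g\notin\mathcal S(m,n)$ has probability at most $e^{-m/8}<0.02$. So (2.2) implies
$$\mathbf E(E_1A-E_{-1}A)\ge0.4. \tag{2.7}$$

Put $T(x)=(1-p)/p+(1-x^2)/2$ for $|x|<1$, and $T(\pm1)=0$. Then $0\le T\le2d$. For every polynomial $\Phi$,
$$\mathbf E\,\xi_J\Phi(\xi_J)=\int_{-1}^1\Big\{\frac{1-p}2+\frac{p(1-x^2)}4\Big\}\Phi'(x)\,dx=\mathbf E\,T(\xi_J)\Phi'(\xi_J). \tag{2.8}$$
The uniform component was included to make this identity available.

(ii) *The derivative in $\tau$.* Fix the seed. By (2.1), the variables $Y_i-f_0^{c_i}(X_i)$ have joint density $\prod_ig(z_i-\tau h_i)$, where $h_i=h(X_i,c_i)$ is a function of $z_1,\dots,z_{i-1}$. Neither this function nor $A$, as a function of the $z_i$, depends on $\tau$. The $h_i$ are bounded and $g$ is smooth with normal tails, so we may differentiate under the integral sign. With $\alpha_i=h_i/(C_0t)$ we obtain
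$$\frac{d}{d\tau}E_\tau A=-C_0t\,\Gamma(g'), \tag{2.9}$$
where
$$\Gamma(u)=E_\tau\,A\sum_i\alpha_i\frac ug(V_i)=\sum_i\int A\,\alpha_i\,u(v_i)\prod_{j\ne i}g(v_j)\,dv. \tag{2.10}$$

Now fix $\tau$ as well. Then $S_i$ is a function of $(S_{i-1},V_i)$, and $\alpha_i\in[-1,1]$ is a function of $S_{i-1}$. These functions do not depend on $g$. So in the last integral $A$ and $\alpha_i$ are fixed functions of $v_1,\dots,v_n$.

(iii) *Expansion of $g'$.* We have
$$\nu(J')\kappa_{J'}+\nu(J'')\kappa_{J''}=\nu(J)\kappa_J+\tfrac12\xi_J\nu(J)(\kappa_{J'}-\kappa_{J''}).$$
Applying this in each generation and differentiating (2.6) gives $g'=u_0+\sum_J\xi_Ju_J$, where
$$u_0(v)=\tfrac12\phi'(v)-\tfrac1{16}\operatorname{sign}(v)\,\kappa_{[0,1)}\big(\big||v|-2\big|\big),$$
$$u_J(v)=-\tfrac1{32}\operatorname{sign}(v)\,\nu(J)\,(\kappa_{J'}-\kappa_{J''})\big(\big||v|-2\big|\big).$$
These functions are odd, and $\int u_0^2/g\lesssim1$. The sum defining $\Gamma(u_0)$ is thus a martingale, and
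$$|\Gamma(u_0)|\lesssim\sqrt n. \tag{2.11}$$

The function $u_J$ does not depend on $\xi_J$, while $g$ is affine in $\xi_J$. Put $e_J=\partial g/\partial\xi_J$. By (2.10), $\Gamma(u_J)$ is a polynomial in $\xi_J$. Applying (2.8) conditionally on the other variables gives
$$\mathbf E\,\xi_J\Gamma(u_J)=\mathbf E\,E_\tau\,A\sum_{i\ne j}\alpha_i\frac{u_J}g(V_i)\,\frac{T(\xi_J)e_J}g(V_j). \tag{2.12}$$

(iv) *One generation.* Consider the intervals $J$ of one length $r$. A change in $\xi_J$ moves weight only within $J$. So $\partial F_\nu/\partial\xi_J$ vanishes off $J$ and is bounded by $\nu(J)\le1/m$.

It follows that $u_J$ and $e_J$ vanish off the set $\{v:||v|-2|\in J\}$. These sets are disjoint and have measure $4r$. Moreover
$$|u_J|\lesssim\frac1{mr},\qquad |e_J|\lesssim\frac1m,\qquad\int u_J=\int e_J=0,$$
the last equality because $g$ always integrates to 1.

Hence, for a suitable $C$ and every realization of the $\xi$'s, the functions
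$$a_J=\frac{m\sqrt r}{C}\,\frac{u_J}g,\qquad b_J=\frac{m}{Cd\sqrt r}\,\frac{T(\xi_J)e_J}g$$
satisfy the hypotheses of Lemma 2.5 with $B=w^{-1/2}\le\sqrt{n/m}$. Here $D$ is the number of $J$ in the generation with $\nu(J)>0$.

Sum (2.12) over the generation. Conditionally on the $\xi$'s, apply the lemma to the terms with $i<j$ and then to those with $j<i$. If $s\le m$, the second bound in (2.4) is $\lesssim n\sqrt s\log n$. If $s>m$, use the first bound and $\mathbf E\sqrt D\le\sqrt{2m}$. In both cases
$$\Big|\sum_{|J|=r}\mathbf E\,\xi_J\Gamma(u_J)\Big|\lesssim\frac d{m^2}\,n\sqrt{s\wedge m}\,\log n .$$

(v) *Conclusion.* There are $d\lesssim\log n$ generations. Together with (2.11), this yields
$$|\mathbf E\,\Gamma(g')|\lesssim\sqrt n+m^{-2}n\sqrt{s\wedge m}\,(\log n)^3,$$
uniformly in $\tau$ and the seed. Integrate (2.9) over the $\xi$'s, the seed and $\tau\in[-1,1]$. Comparison with (2.7) proves the theorem. ∎

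### 2.8. *Remark*

The proof uses only that the mean of each observation changes by $\tau h$, with $|h|\le C_0t$. Theorem 2.7 therefore holds also when single values $f(X_i)+V_i$ are observed.

In (1.1), as in Assumption 2.4 of [12], $g$ is the density of the error of the observed difference. We do not require that this error be a difference of two independent, identically distributed variables.

## 3. Accuracy of the proposed procedure

The procedure of this section picks some heights at random, finds where $\sqrt g$ crosses them, and compares counts near those places. It requires no smoothness or moments of $g$.

### 3.1. *Theorem*

*There is a constant $C_*$ with the following property. For all $n$, $\varepsilon$ and $s\ge C_*L$, there is an $(n,s)$-procedure that is $\varepsilon$-accurate at every $g\in\mathcal G$ satisfying*
$$nQ^2(t)\ge C_*L^7 \tag{3.1}$$
*or*
$$nH^2(t)\ge C_*L^{17}\frac R{\sqrt{s\wedge R}},\qquad\text{where } R=\frac{4Q(t)}{H^2(t)}. \tag{3.2}$$

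Here $R\ge1$, since $H^2(t)\le\int|g(v+t)-g(v)|\,dv=4Q(t/2)$. The number $R$ plays the part of the number of steps of $g$.

### 3.2. *The procedure*

Put
$$n_1=\lfloor n/(C_1L^6)\rfloor,\qquad K=n\wedge\lfloor s/(C_2L)\rfloor,$$
with $C_1,C_2$ chosen in (v) below. For large $C_*$ we have $K\ge1$. We may also assume $n_1\ge1$, since otherwise neither (3.1) nor (3.2) can hold.

The *scales* are $a_j=2^{-j}t/64$, $0\le j\le5L$. The *spans* are $2^{-j}c_0$, $0\le j\le8L$, where $c_0=\varepsilon^{1/(\beta-1)}/16$. A *batch* is a run of new observations at one point $x$ and one span.

(i) *Testing a set $B\subset(0,\infty)$:*

Let $Z_+$ and $Z_-$ count the observations of a batch that lie in $B$ and in $-B$. If $|\sqrt{Z_+}-\sqrt{Z_-}|>4\sqrt L$, announce the sign of $Z_+-Z_-$. Otherwise announce nothing.

(ii) *A trial:*

A trial is specified by a point, a span, a scale $a$, a batch size $b$, and two powers of two $\delta,y$ with $1/n\le\delta\le y\le1$. Within the trial, observations are measured in units of $a$. Put
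$$b_\delta=2^{19}L/\delta^2,\qquad\ell=\lceil b_\delta/b\rceil,\qquad R_1=8y/\delta,\qquad K_1=K\wedge R_1 .$$
From the $R_1$ *levels* $\delta/4,2\delta/4,\dots,2y$, draw $K_1$ at random without replacement.

For each drawn level $z$, run a bisection on the integers $-1,0,\dots,64/\delta^2$. The first integer is declared high and the last low. An intermediate integer $i$ is examined by counting the number $Z$ of observations in a batch with $|Y|\in[i\ell,(i+1)\ell)$. It is high if $\sqrt{Z/(2b\ell)}>z$, and low otherwise.

The $K_1$ bisections run in parallel on the same batches. Each ends at an $i$ such that $i-1$ is high and $i$ is low. Set
$$B_z=\big(\max(i-2,0)\,\ell,\ (i+2)\ell\big).$$
With one more batch, test each $B_z$ and also the union of all of them.

(iii) *A round at a point $x$:*

For every span and every scale $a$, do the following.

* Test $(0,\infty)$ and $(0,2a)$ with a batch of size $n_1$.
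* For every pair $\delta,y$, run one trial with $b=n_1$ and $\lfloor n_1/b_\delta\rfloor$ trials with $b=b_\delta$.

(iv) *The estimate:*

Start with the bracket $[-1,1]$ and run a round at its midpoint. If the first announcement is positive, keep the left half. If it is negative, or if there is none, keep the right half. After $L$ rounds, let $\hat\theta$ be the midpoint of the bracket.

(v) *Observations and memory:*

A trial takes $O(L)$ batches. There are $L$ rounds, $O(L)$ spans, $O(L)$ scales and $O(L^2)$ pairs $\delta,y$. So $O(L^6n_1)$ observations are used, and this is at most $n$ for a suitable $C_1$. Any remaining observations are ignored.

The bracket, the loop indices, the first announcement and the two counters for the union take $O(L)$ bits. Each drawn level needs its index, two bisection indices and two counters, again $O(L)$ bits. The total is at most $s$ for a suitable $C_2$.

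### 3.3. *Remark*

We record three facts about the procedure.

(i) *The counts.* For a binomial variable $Z$,
$$P(|\sqrt Z-\sqrt{EZ}|>\sqrt u)\le2e^{-u}.$$
This follows from Chernoff's bound, since the Kullback-Leibler divergence between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$.

The procedure forms at most $4n^2$ counts, each binomial given what precedes its batch. Let $\mathcal E$ be the event that the square root of every count is within $2\sqrt L$ of the square root of its conditional mean. Then $P(\mathcal E)\ge1-8n^2e^{-4L}\ge7/8$.

(ii) *The tests.* Let $\mu=f^c(x)$. By symmetry it suffices, here and below, to treat $\mu>0$. Put
$$P_\pm(B)=\int_Bg(v\mp\mu)\,dv,\qquad\sigma(B)=P_+(B)-P_-(B),\qquad\Delta(B)=\sigma^2(B)/P_+(B).$$
Since $g(v-\mu)\ge g(v+\mu)$ for $v>0$, $\sigma$ is a non-negative measure. So on $\mathcal E$ no test announces the wrong sign of $\mu$. Also $(\sqrt{P_+}-\sqrt{P_-})^2\ge\Delta/4$. So on $\mathcal E$ a test with batch size $b$ makes an announcement whenever
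$$b\,\Delta(B)>256L. \tag{3.3}$$

(iii) *The spans.* Suppose $x\in[-1,1]$ and $|x-\theta|\ge\varepsilon/2$. Then $\varepsilon/4\le|f'(x)|\le4$. By Taylor's formula, $|f^c(x)-2cf'(x)|$ is at most $2c^2$ if $\beta=2$, and at most $c^3/3$ if $\beta=3$. Hence for $c\le c_0$, $f^c(x)$ has the sign of $x-\theta$, and
$$c|f'(x)|\le|f^c(x)|\le3c|f'(x)|. \tag{3.4}$$
Now $c_0|f'(x)|\ge a_0$ and $12\cdot2^{-8L}c_0\le a_{5L}$. So for every scale $a$, the largest span with $3c|f'(x)|\le a$ exists and satisfies
$$a/6\le|\mu|\le a. \tag{3.5}$$

Suppose that $\mathcal E$ occurs and that every round with $|x-\theta|\ge\varepsilon/2$ produces an announcement. Then $\theta$ stays within $\varepsilon/2$ of the bracket. The final bracket has length at most $\varepsilon$, so $|\hat\theta-\theta|\le\varepsilon$.

### 3.4. *Lemma*

For a scale $a$, put $\gamma_a(v)=\sqrt{a\,g(av)}$. Call an integer $k\ge1$ *good* for $(a,\delta,y)$ if
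$$\delta\le\gamma_a(k)-\gamma_a(k+1)<2\delta,\qquad y\le\gamma_a(k)<2y .$$
By monotonicity, the number $M$ of good integers satisfies $M\delta\le2y$.

*Suppose $nH^2(t)\ge CL^2$ for a sufficiently large $C$. Then at some scale $a$ one of the following holds.*

(a) $Q(4a)\le2Q(a/8)$ *and* $Q(a/8)\gtrsim H^2(t)$.

(b) *For some pair $\delta,y$ as in 3.2(ii), $M\delta^2\gtrsim H^2(t)/L^4$.*

PROOF. Put $\eta=H^2(a_0)$, so that $\eta\ge H^2(t)/64^2$. Write $\gamma=\sqrt g$ and
$$\Sigma(a)=\sum_{k\ge1}\big(\gamma_a(k)-\gamma_a(k+1)\big)^2 .$$
For $0<v<a_0/2$ we have $\gamma(v)\ge\gamma(a_0-v)\ge\gamma(a_0+v)$. With symmetry, this gives
$$\eta\le4\int_0^\infty\big(\gamma(v)-\gamma(v+a_0)\big)^2dv .$$

We split the integral into three parts. On $[ka_0,(k+1)a_0]$, $k\ge1$, the difference is at most $\gamma(ka_0)-\gamma((k+2)a_0)$. So $[a_0,\infty)$ contributes at most $4\Sigma(a_0)$. The interval $(0,a_{5L})$ contributes at most $Q(a_{5L})$. On $[a_{5L},a_0)$ the difference is at most
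$$\sum_{j=0}^{5L}\big(\gamma(a_j)-\gamma(2a_j)\big)\mathbf 1\{v<2a_j\},$$
and the $j$th term has squared $L^2(0,\infty)$ norm at most $2\Sigma(a_j)$. Therefore
$$\eta\le CL^2\max_j\Sigma(a_j)+4Q(a_{5L}).$$

Suppose first that $Q(a_{5L})\ge\eta/8$. Then $Q(a_{5L})>1/n\ge2^{-L}$. So the $L$ ratios $Q(a_{5i})/Q(a_{5i+5})$, $0\le i<L$, cannot all exceed 2. If the $i$th does not, then (a) holds with $a=a_{5i+2}$.

Otherwise $\Sigma(a)\gtrsim\eta/L^2$ at some scale $a$. The differences $\gamma_a(k)-\gamma_a(k+1)$ sum to at most $\gamma_a(1)\le\sqrt{Q(t)}<1$. So those smaller than $2/n$ contribute at most $2/n\le\Sigma(a)/2$ to $\Sigma(a)$. Every other $k$ is good for one of the $O(L^2)$ pairs $\delta,y$. The pair with the largest contribution satisfies (b). ∎

### 3.5. *Lemma*

*Consider a trial whose span satisfies (3.5). To the integers $k$ that are good for $(a,\delta,y)$ one can assign distinct non-random levels $z_k$ so that the following holds on $\mathcal E$. If $B$ is the union of the sets $B_z$ for $q$ drawn levels, of which $X\ge1$ are among the $z_k$, then*
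$$\Delta(B)\ge\frac{X^2\delta^2}{1620\,\ell q}. \tag{3.6}$$

PROOF. Work in units of $a$. Write $g$ for the rescaled density and $\gamma=\sqrt g$, and take $1/6\le\mu\le1$. For each good $k$, choose a level $z_k$ in $[\gamma(k+1)+\delta/4,\ \gamma(k)-\delta/4]$. These intervals are disjoint, so the levels are distinct.

When the integer $i$ is examined, $EZ/(2b\ell)$ is the average of $(g(v-\mu)+g(v+\mu))/2$ over $[i\ell,(i+1)\ell)$. This average is at least $g((i+2)\ell)$. For $i\ge2$ it is at most $g((i-1)\ell)$. On $\mathcal E$, its square root is estimated with error at most $\sqrt{2L/(b\ell)}\le\delta/8$.

Consequently each interval $B_z=(u,u')$ satisfies
$$\gamma(u')\le z+\delta/8,\qquad\text{and either } u=0\text{ or }\gamma(u)\ge z-\delta/8. \tag{3.7}$$
If the bisection ends at the last integer, which is not examined, the first inequality follows from $g(v)\le1/(2v)$. Since $u$ and $u'$ are integers, (3.7) shows that $B_{z_k}$ contains $(k,k+1)$.

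For $u\ge0$ and $u'\ge u+1$,
$$\sigma((u,u'))=\int_{u-\mu}^{u+\mu}g-\int_{u'-\mu}^{u'+\mu}g\ \ge\ \mu\big\{g(\max(u,\mu))-g(u')\big\}, \tag{3.8}$$
because $\int_u^{u+\mu}g\ge\int_{u'-\mu}^{u'}g$. For a good $k$ we have $g(k)-g(k+1)\ge\delta y$. Applying (3.8) to the $X$ intervals $(k,k+1)$ gives
$$\sigma(B)\ge\sigma_0:=X\delta y/6 .$$
Note that $\sigma_0\le y^2/3$, since $X\delta\le2y$.

Among the $q$ intervals, let $(u,u')$ be one with the smallest right endpoint. It also has the smallest left endpoint. So the rest of $B$ lies in $[u',\infty)$, where $g\le9y^2$ by (3.7). On $(u,u')$, (3.8) gives
$$g(v+\mu)\le g(\max(u,\mu))\le6\sigma(B)+9y^2 .$$
Each interval has length at most $4\ell$. Hence
$$P_+(B)=\sigma(B)+P_-(B)\le\ell\big(25\sigma(B)+36qy^2\big).$$
The ratio $\sigma^2/(25\sigma+36qy^2)$ increases with $\sigma$. So $\Delta(B)\ge\sigma_0^2/(45\ell qy^2)$, which is (3.6). ∎

PROOF OF THEOREM 3.1. Consider a round with $|x-\theta|\ge\varepsilon/2$. We show that on $\mathcal E$ it produces an announcement, except for draws of levels that have conditional probability at most $1/(8L)$. By Remark 3.3, the total probability of failure is then at most $1/4$. At each scale we use the span satisfying (3.5).

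If (3.1) holds, take $a=a_0$ and $B=(0,\infty)$. By concavity of $Q$, $\sigma(B)=2Q(\mu)\ge Q(t)/192$. So (3.3) holds with $b=n_1$ when $C_*$ is large.

Now suppose that (3.2) holds. Then $nH^2(t)\ge C_*L^{17}$, and Lemma 3.4 applies.

In case (a) of that lemma, take $B=(0,2a)$. Then
$$P_+(B)\ge2Q(\mu),\qquad P_-(B)\le Q(4a)-Q(\mu)\le Q(\mu).$$
So $\Delta(B)\ge P_+(B)/4\gtrsim H^2(t)$, and (3.3) again holds with $b=n_1$.

In case (b), the inequalities $y^2\le Q(t)$ and $M\delta\le2y$ give
$$R_1=\frac{8y^2}{y\delta}\le\frac{16Q(t)}{M\delta^2}\lesssim L^4R .$$
Since $R_1\le8n$, we have $K_1\gtrsim(s/L)\wedge R_1$. It follows that $R_1/\sqrt{K_1}\lesssim L^{9/2}R/\sqrt{s\wedge R}$.

The number $X$ of levels $z_k$ drawn in a trial is hypergeometric. Its mean is $\omega=MK_1/R_1$ and its variance is at most $\omega$. By (3.2),
$$\Theta:=\frac{n_1\delta^2\omega}{\sqrt{K_1}}=n_1M\delta^2\,\frac{\sqrt{K_1}}{R_1}\gtrsim C_*L^{17-6-4-9/2}\ge C_*L^2. \tag{3.9}$$

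Suppose $n_1<b_\delta$, and consider the trial with $b=n_1$. For large $C_*$, (3.9) gives $\omega\ge\Theta/(2^{19}L)\ge32L$. By Chebyshev's inequality, $X\ge\omega/2$ except with probability at most $1/(8L)$. Also $\ell\le2b_\delta/n_1$. For the union $B$ of all $K_1$ intervals, (3.6) then yields
$$n_1\Delta(B)\gtrsim\frac{n_1^2\delta^4\omega^2}{LK_1}=\frac{\Theta^2}L .$$
So (3.3) holds.

Suppose instead that $n_1\ge b_\delta$. There are then at least $n_1/(2b_\delta)$ trials with $b=b_\delta$, and they have $\ell=1$. Each, independently, misses all the $z_k$ with probability at most $(1-M/R_1)^{K_1}\le e^{-\omega}$. The probability that all of them miss is at most
$$\exp\{-\omega n_1/(2b_\delta)\}\le\exp\{-\Theta/(2^{20}L)\}\le1/(8L).$$
If some $z_k$ is drawn, (3.6) with $q=X=1$ gives $b_\delta\Delta(B_{z_k})\ge2^{19}L/1620>256L$. So (3.3) holds here too. ∎

## 4. The main result

In this section we combine the two bounds. Only Assumption 2.2 is needed. Put
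$$\rho(n,s)=n^{3/4}\,(s\wedge n^{1/3})^{1/4}.$$

### 4.1. *Theorem*

*There are positive absolute constants $C$, $\zeta$ and $n_0$ such that the following hold.*

(i) *Let $n\ge n_0$, $1\le s\le\infty$, and $\varepsilon=(\zeta/\sqrt n)^{(\beta-1)/\beta}$. Every $(n,s)$-procedure fails to be $\varepsilon$-accurate at some $g\in\mathcal G$ with*
$$N(g,\varepsilon)\le C\rho(n,s)(\log n)^4. \tag{4.1}$$
*This $g$ is positive and infinitely differentiable, with finite variance and finite Fisher information. When $g$ is known, the bound (4.1) is met by a procedure with $C\log n$ bits.*

(ii) *For all $n\ge2$, $0<\varepsilon\le\varepsilon_0$ and $s\ge CL$, there is an $(n,s)$-procedure that is $\varepsilon$-accurate at every $g\in\mathcal G$ with*
$$N(g,\varepsilon)\le\frac{\rho(n,s)}{CL^{13}}. \tag{4.2}$$

For the staircase densities we can also give the best accuracy itself.

### 4.2. *Theorem*

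*There are absolute constants $C$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $C\log n\le s\le\infty$, and let $m$ be a power of two with $32\le m\le n^{1/3}$. Put*
$$t_*=\min\Big\{\frac1{\sqrt n},\ \frac{m^2}{n\sqrt{s\wedge m}}\Big\}.$$
*Let $\varepsilon_*$ be the infimum of those $\varepsilon$ for which one $(n,s)$-procedure is $\varepsilon$-accurate throughout $\mathcal S(m,n)$. Then*
$$\frac{t_*}{C(\log n)^3}\le\varepsilon_*^{\beta/(\beta-1)}\le Ct_*(\log n)^{17}.$$
*If $g\in\mathcal S(m,n)$ is known, accuracy $\{Cm(\log n)^2/n\}^{(\beta-1)/\beta}$ is attained with $n$ observations and $C\log n$ bits.*

The example in the Introduction is the case $\beta=3$ with $m$ of order $n^{1/4}$. Both proofs use the following lemma.

### 4.3. *Lemma*

*Let $g\in\mathcal S(m,n)$ and $128w\le t\le1/m$. Then $t\lesssim Q(t)\le t$ and $H^2(t)\gtrsim t/m$. Moreover, a procedure designed for $g$ is $\varepsilon$-accurate at $g$ with $O((m/t)(\log n)^2)$ observations and $O(\log n)$ bits.*

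PROOF. The bounds on $Q(t)$ follow from $1\lesssim g\le1$ on $[-3,3]$.

There are between $m/4$ and $m$ leaves $J$ of weight $1/m$, and they lie in distinct cells. Across each of the intervals $2+J$, the density $g$ decreases by at least $1/(16m)$. Let $B$ be the set of points within $a_0/2$ of the left endpoint of one of these intervals, where $a_0=t/64\ge2w$. No point is covered more than twice, so $|B|\gtrsim mt$.

For $v\in B$ and $a_0\le\mu\le1$, the interval $[v-\mu,v+\mu]$ lies in $(0,\infty)$ and contains one of the intervals $2+J$. Thus
$$g(v-\mu)-g(v+\mu)\ge1/(16m).$$
Since $g\le1$, we obtain $\Delta(B)\gtrsim|B|/m^2\gtrsim t/m$. Taking $\mu=a_0$ also gives $H^2(t)\ge H^2(2a_0)\gtrsim t/m$.

Now run the bisection of 3.2(iv), with each round replaced by one test of $B$ at span $c_0$. When $|x-\theta|\ge\varepsilon/2$, (3.4) gives $a_0\le|\mu|\le1$. So a batch size of order $Lm/t$ ensures (3.3), and Remark 3.3 shows that the procedure is $\varepsilon$-accurate.

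Finally $\varepsilon\ge t\ge m/n$, so $L\lesssim\log n$. The bracket and the counters therefore take $O(\log n)$ bits. ∎

PROOF OF THEOREM 4.1. (i) Here $t=\zeta/\sqrt n$. Let $m$ be the least power of two with
$$m\ge\{n(s\wedge n^{1/3})\}^{1/4}(\log n)^2 .$$
For large $n$, uniformly in $s$, we have $32\le m\le\sqrt n/2$ and $128w\le t\le1/m$.

If $s\le n^{1/3}$, then $m^2/\sqrt s\ge\sqrt n(\log n)^4$. If $s>n^{1/3}$, then $m^{3/2}\ge\sqrt n(\log n)^3$. In either case the minimum in Theorem 2.7 equals $1/\sqrt n$. So if $\zeta$ is small enough, every $(n,s)$-procedure fails at some $g\in\mathcal S(m,n)$.

By Lemma 4.3,
$$N(g,\varepsilon)\lesssim m\sqrt n(\log n)^2\lesssim\rho(n,s)(\log n)^4,$$
and $O(\log n)$ bits suffice for this. The regularity of $g$ was noted in 2.6.

(ii) Use the procedure of Theorem 3.1, and write $\eta=H^2(t)$. By (2.3) and (4.2), $\eta\ge C'L^{13}/\rho(n,s)$, where $C'$ can be made as large as we wish by increasing $C$. Since $\rho^2\le n^{3/2}\sqrt s$ and $\rho^3\le n^{5/2}$, this gives
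$$n^{3/2}\sqrt s\,\eta^2\ge C'^2L^{26},\qquad n^{5/2}\eta^3\ge C'^3L^{39}. \tag{4.3}$$

If (3.1) holds, we are done. Otherwise $R\lesssim L^{7/2}/(\eta\sqrt n)$, and (4.3) yields
$$\frac{n\eta\sqrt s}R\gtrsim C'^2L^{45/2},\qquad\frac{(n\eta)^2}R\gtrsim C'^3L^{71/2}.$$
For large $C'$ it follows that $n\eta\ge C_*L^{17}\max(R/\sqrt s,\sqrt R)$. This is (3.2). ∎

PROOF OF THEOREM 4.2. The lower bound follows from Theorem 2.7.

For the upper bound take $t=C't_*(\log n)^{17}$, with $C'$ a large constant. Since $m/n\le t_*\le n^{-1/2}$, for large $n$ Lemma 4.3 applies and $L\lesssim\log n$. If $t_*=n^{-1/2}$, then $Q(t)\gtrsim t$ gives (3.1). Otherwise the lemma gives $R\lesssim m$ and
$$nH^2(t)\gtrsim\frac{nt}m=C'(\log n)^{17}\frac m{\sqrt{s\wedge m}},$$
which implies (3.2). In both cases Theorem 3.1 supplies the procedure.

The last assertion is Lemma 4.3 with $t$ a large multiple of $m(\log n)^2/n$. ∎
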